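# Approximation schemes for Capacitated Team Orienteering in the Euclidean plane with length slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Capacitated Team Orienteering Problem, $M$ vehicles with a common length bound $D$ and a common capacity $C$ serve a set of customers of maximum total profit. We study this problem in the Euclidean plane when $M$ is part of the input.

For every fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm that collects a $(1-\varepsilon)$ fraction of the optimal profit, respects the capacity exactly, and uses routes of length at most $(1+\varepsilon)D$. Each vehicle may have its own start and end point. We prove the same result for split deliveries. For unsplit deliveries, the slack in the length cannot be removed unless P = NP.

For vehicles with a common start and a common end point, the method also gives a PTAS, with no violation of any constraint, for minimizing the longest route when all customers have unit demand and must be served.

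*Keywords:* Team orienteering, Vehicle routing, Approximation schemes

## 1. Introduction

An instance of the Euclidean Capacitated Team Orienteering Problem (CTOP) consists of a set $V$ of $n$ customers in the plane, profits $\pi:V\to\mathbb N$, demands $r:V\to\mathbb N$, a length bound $D>0$, an integer capacity $C>0$, and a list of $M$ vehicles. Vehicle $i$ travels from $s_i$ to $t_i$, where $d(s_i,t_i)\le D$. Its route must have length at most $D$, and the customers it serves must have total demand at most $C$. Each customer is served by at most one vehicle, and the profit of the served customers is to be maximized.

In the version with Split Deliveries (SDCTOP), several vehicles that visit a customer may share its demand. The profit is earned only if the whole demand is met.

Bock and Sanità [5] gave a Polynomial Time Approximation Scheme (PTAS) for one vehicle on Euclidean metrics. They used their single-vehicle algorithms as subroutines to obtain constant factors for CTOP and SDCTOP. They also obtained a factor $O(\log C)$ for the Distance-constrained Vehicle Routing Problem (DVRP), which asks for the fewest routes that serve everybody.

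Choosing routes one at a time treats a fleet as an arbitrary covering problem. Even with an exact subroutine, the greedy analysis gives only $e/(e-1)$ for CTOP with identical vehicles. We are not aware of a better guarantee in the plane, even without capacities and with slack in the length.

In this paper, we show that an arbitrarily small slack removes this loss. For every fixed $\varepsilon>0$, we compute in polynomial time routes of length at most $(1+\varepsilon)D$ and load at most $C$ that collect profit at least $(1-\varepsilon)\mathrm{OPT}$. Here OPT is the optimum for the length bound $D$. This holds for both CTOP and SDCTOP, with any number of vehicles and depots (Theorems 6 and 8). A short reduction shows that CTOP has no PTAS without the slack, unless P = NP (Theorem 11).

The method also applies when everybody must be served and all vehicles share a start point and an end point. For DVRP, we use no more than the optimal number of routes, with length at most $(1+\varepsilon)D$ and load at most $(1+\varepsilon)C$. For unit demands the load is at most $C$, and we get a PTAS for minimizing the longest route. In particular, the min-max multiple TSP with one depot in the plane has a PTAS when the number of salesmen is part of the input (Corollary 10).

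All our algorithms are deterministic. Their exponents grow very quickly with $1/\varepsilon$, and the proofs do not extend to higher dimensions.

### 1.1. Related work

CTOP and SDCTOP were introduced by Archetti et al. [2,1]. Chen and Har-Peled [7] gave a PTAS for Euclidean orienteering with one uncapacitated vehicle. For the min-max multiple TSP, the tour splitting of Frederickson, Hecht and Kim [10], combined with Arora's PTAS [3], gives a factor $2+\varepsilon$ in the plane. A PTAS is known for a fixed number of salesmen in Euclidean space [13] and for any number on trees [4].

The closest work is that of Sitters [15] on minimizing total length in capacitated routing in the plane. Improving on a line of work begun by Das and Mathieu [8], he gave an approximation scheme with running time $n^{O(\log\log n)}$. He groups tours by the sequence of anchor points they visit, records only totals for each group, and treats the paths of a group as a flow that is rounded and later repaired. We adopt these ideas, and the problem of Section 2 is a variant of his general $m$-paths problem.

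Sitters rounds the flow at each portal separately. We round all the flow across the boundary of a square jointly, which gives polynomial time. We then show how to recover a length bound and an exact capacity bound for every vehicle.

We also use the shifted dissection, portals and non-crossing structures of Arora [3], the shifting technique [12], and linear grouping [9]. The count in Lemma 2 is the one behind the guessing step of Chekuri and Khanna [6]. Our removal of low-profit customers follows the feasibilization idea of [11,5].

## 2. Approximation scheme for bundles of walks

A *walk* is a polygonal curve, and $d(W)$ denotes its length. We let routes be walks that may pass a customer without serving it, since shortcutting turns them into ordinary paths. As is customary, we assume that Euclidean lengths can be computed and compared exactly.

In this section, we solve the following *Bundle Problem*. We are given the customers and $J$ *bundles* $(p_j,q_j,N_j,L_j)$, where $p_j,q_j$ are points and $N_j\ge1$ is an integer. All points lie in an axis-parallel square of side $\Delta$. Every customer has a list of *options* $(S,a)$ with $S\subseteq\{1,\dots,J\}$ and $a\in\mathbb N^k$. We are also given a target $A\in\mathbb N^k$. We call the $k$ coordinates *counters*.

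A *solution* selects one option per customer so that the vectors $a$ sum to $A$. For each $j$, it also provides $N_j$ walks from $p_j$ to $q_j$ that together visit every customer whose selected set $S$ contains $j$. It is *feasible* if, for each $j$, these walks have total length at most $L_j$.

**Theorem 1.** *Fix $J$, $k$ and $\gamma\in(0,1]$. If a feasible solution exists, then we can find a solution in which every bundle $j$ has total length at most $L_j+\gamma(L_j+\Delta)$. The running time is polynomial in the input size, $\sum_jN_j$ and $\|A\|_\infty$.*

### 2.1. Rounding the instance

Fix a feasible solution and put $\nu:=n+\sum_jN_j$. After shortcutting, each bundle consists of at most $\nu$ segments between input points. Let $\Lambda=2^h$ be the least power of two that is at least $16\nu/\gamma$. Scale and translate so that the given square is $[0,\Lambda/2]^2$. Then $\gamma\Delta\ge8\nu$, and we may assume $L_j\le\nu\Lambda$.

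Divide this square into unit *cells*, and move each input point to the center of a cell containing it. Bundle $j$ now has length $\ell_j\le L_j+2\nu$. Undoing this move in any solution costs at most $2\nu$ per bundle.

Let $\beta:=\gamma/(98J)$ and $g:=\lceil1/\beta\rceil$. Cut every cell side into $g$ equal parts and call their midpoints *gates*. Bundle $j$ crosses cell sides at most $\sqrt2\,\ell_j$ times, where a passage through a corner is treated as two consecutive crossings. Move each crossing to the nearest gate on its side. The length becomes at most $(1+2\beta)\ell_j$.

We call the result the *reference solution*. Each of its segments lies in one cell, has its endpoints among the gates and the center of that cell, and meets the cell boundary only at endpoints. A cell contains at most $\nu$ segments of each bundle.

Choose $x_0,y_0$ uniformly from $\{0,\dots,\Lambda/2-1\}$. Take the square of side $\Lambda$ with lower left corner $(-x_0,-y_0)$, and divide it recursively into four children until the cells are reached.

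Put $P:=\lceil h/\beta\rceil=O(\log\nu)$. Cut the perimeter of each square $R$ of this dissection into $P$ closed *arcs* of length $w_R:=4\,\mathrm{side}(R)/P$. Their endpoints are the *portals* of $R$.

Let $X^j_R$ be the number of times that bundle $j$ of the reference solution enters or leaves $R$. Each original segment enters and leaves at most once, so $X^j_R\le2\nu$. For the root, $X_R^j=0$.

For $i<h$, a given crossing lies between two squares of side $2^i$ with probability $2^{-i}$. Hence
$$\mathbb E\sum_RX_R^jw_R\le \sqrt2\,\ell_j\cdot 2h\cdot\frac4P\le12\beta\ell_j .$$
Divide by $\ell_j$ and sum over the bundles with $\ell_j>0$. It follows that some shift satisfies
$$\sum_RX^j_Rw_R\le12J\beta\ell_j\qquad\text{for all }j.\tag{1}$$
The algorithm tries all shifts, and we analyze this one.

### 2.2. Signatures

We consider one bundle and omit the index $j$.

A *charge* is an integer-valued function on the plane with finite support, and $\delta_x$ is the unit charge at $x$. A *drawing* $F$ is a finite multiset of directed segments. We write $\partial F$ for the sum of $\delta_{\rm head}-\delta_{\rm tail}$ over its segments.

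For a charge $\xi$ of total zero, let $\|\xi\|$ be the least length of a drawing with $\partial F=\xi$. Such a drawing is given by a minimum-cost matching between the negative and the positive units of $\xi$. The function $\|\cdot\|$ is symmetric and subadditive.

Let $F_R$ consist of the reference segments in the cells of $R$. Let $b_R$ be the restriction of $N(\delta_q-\delta_p)$ to $R$. The charge $\varphi_R:=\partial F_R-b_R$ has one positive unit for every exit from $R$ and one negative unit for every entry. If $R$ is not a cell, then
$$\varphi_R=\sum_{c\text{ child of }R}\varphi_c .\tag{2}$$

Call a charge *simple* if it is the difference of two charges of the form $u\alpha+\alpha'$. Here $u\in\{0,\dots,2\nu\}$, and $\alpha,\alpha'$ are multisets of at most $P$ portals of $R$.

**Lemma 2.** *A square $R$ has at most $(2\nu+1)^2\,256^P$ simple charges. One of them, $\mu_R$, has the same total as $\varphi_R$ and satisfies $\|\mu_R-\varphi_R\|\le2X_Rw_R$.*

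**Proof.** There are $\binom{2P}{P}\le4^P$ multisets of at most $P$ portals, which gives the count.

Suppose there are $X=uP+u'$ exits, with $0\le u'<P$. Order them along the perimeter, starting at a portal. Divide the first $uP$ exits into $P$ consecutive groups of size $u$. Move every group to the last portal at or before its first member. Move each of the other $u'$ exits to the last portal at or before it. The result has the form $u\alpha+\alpha'$.

The stretches of perimeter spanned by the groups have total length at most $Pw_R$. So the total movement is at most $uPw_R+Xw_R\le2Xw_R$. Treat the entries in the same way. ∎

We keep track of connectivity separately from flow. For a drawing $F$ associated with $R$, its *trace* $\mathrm{tr}(F)$ is the union of its segments, together with $p$ if $p\in R$. Following a reference walk backwards shows:

$(*)$ Every connected component of $\mathrm{tr}(F_R)$ contains $p$ or a point of the perimeter of $R$.

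A *signature* for $R$ is a triple $(\mu,\mathcal A,\Pi)$, where $\mu$ is a simple charge and $\mathcal A$ is a set of arcs. Its *terminals* are the arcs in $\mathcal A$, and also $p$ if $p\in R$. The third item $\Pi$ is a partition of the terminals that is non-crossing on the cyclically ordered arcs.

By the Catalan bound, there are at most $2^P4^P(P+1)$ pairs $(\mathcal A,\Pi)$. Together with Lemma 2, this shows that the number of signatures is polynomial in $\nu$.

A drawing $F$ *realizes* the signature for a set $U$ of customers if:

1. $\partial F=\mu+b_R$;
2. each class of $\Pi$ is contained in one component of $\mathrm{tr}(F)$;
3. each customer in $U$ lies in a component of $\mathrm{tr}(F)$ that contains a terminal.

The *reference signature* of $R$ is $(\mu_R,\mathcal A_R,\Pi_R)$. The set $\mathcal A_R$ consists of the arcs that meet $\mathrm{tr}(F_R)$, so $|\mathcal A_R|\le2X_R$. The partition $\Pi_R$ is given by the components of $\mathrm{tr}(F_R)\cup\bigcup\mathcal A_R$. It is non-crossing, because two paths in a square whose endpoints alternate on the perimeter must meet.

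### 2.3. The dynamic program

An *entry* for $R$ selects an option for each customer in $R$. For every bundle $j$, it also holds a signature and a drawing that realizes it for the customers in $R$ whose option contains $j$.

The *key* of an entry consists of its $J$ signatures, the sum of its option vectors, and the numbers $\lceil\Lambda^2d(F)\rceil$ for its $J$ drawings $F$. We store one entry per key. We discard an entry if its sum exceeds $A$ in some coordinate, or if its $j$th drawing is longer than $2L_j+\Lambda$.

We process the squares bottom-up, first forming *candidates*.

- For a cell, a subset-sum dynamic program finds one selection of options for each attainable pair of a sum $a\le A$ and a union of the sets $S$. We combine each selection with all $J$-tuples of drawings that have at most $\nu$ segments between gates and center. There are at most $(\nu+1)^{(4g+1)^2}$ such drawings.
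- For a larger square, a candidate is the union of one stored entry from each child.

For each candidate and each $J$-tuple of signatures, we then *complete* every drawing $F$. We add a shortest drawing with boundary $\mu+b_R-\partial F$, rejecting the combination if this charge has nonzero total. We also add each arc of $\mathcal A$ once in each direction. If conditions 1–3 hold for all bundles, the result is an entry.

There are polynomially many squares, keys and candidates, and each completion adds polynomially many segments. So the running time is polynomial.

**Lemma 3.** *For every square $R$, some stored entry has the reference signatures and the reference sum of option vectors in $R$, and for each bundle its drawing has length at most*
$$d(F_R)-2X_Rw_R+\sum_{R'\subseteq R}\bigl(8X_{R'}w_{R'}+\Lambda^{-2}\bigr).\tag{3}$$

**Proof.** There are at most $2\Lambda^2$ squares. By (1), expression (3) for bundle $j$ is therefore at most
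$$(1+2\beta+96J\beta)\ell_j+2\le(1+\gamma)L_j+6\nu.\tag{4}$$
So no entry satisfying (3) is discarded for its length. We use induction.

For a cell, take the reference drawings, and a selection of options with the same sum and the same union as the reference selection. Complete them with respect to the reference signatures. Conditions 1 and 2 hold by construction. All customers of the cell are at its center, so condition 3 follows from $(*)$.

The completion costs at most $2X_Rw_R$ for the charge and $4X_Rw_R$ for the arcs. Passing to the stored entry with the same key adds at most $\Lambda^{-2}$. This gives (3).

For a larger square, take the entries that induction provides for the children $c$. Complete their union with respect to the reference signatures of $R$, and let $G$ be the resulting drawing for one bundle. By (2) and Lemma 2, correcting the charge costs
$$\Bigl\|\mu_R-\sum_c\mu_c\Bigr\|\le2X_Rw_R+\sum_c2X_cw_c .$$
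Adding $4X_Rw_R+\Lambda^{-2}$ as before gives (3). It remains to verify conditions 2 and 3 for $G$.

Define a *part* to be either a terminal of $R$ or a component of $\mathrm{tr}(F_c)\cup\bigcup\mathcal A_c$ for a child $c$. A part of the first kind *owns* itself. A part of the second kind owns the terminals of $c$ that it contains, and there is at least one by $(*)$. The terminals owned by one part lie in one component of $\mathrm{tr}(G)$.

Suppose two distinct parts meet at a point $x$. Then either $x=p$, or $x$ is on the perimeters of the squares to which the parts belong. In both cases, each part owns a terminal containing $x$.

Let $Z$ be the union of all parts. The parts are finitely many closed connected sets. Hence all terminals in one component of $Z$ lie in one component of $\mathrm{tr}(G)$. Since $Z$ contains $\mathrm{tr}(F_R)\cup\bigcup\mathcal A_R$, condition 2 follows.

Every required customer is connected in $\mathrm{tr}(G)$ to a terminal of a child. That terminal meets $\mathrm{tr}(F_R)$, so by $(*)$ its component of $Z$ contains a terminal of $R$. This proves condition 3. ∎

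**Proof of Theorem 1.** At the root, each reference signature has zero charge and no arcs. By Lemma 3, we find an entry with these signatures, sum $A$, and lengths bounded by the right side of (4). Its $j$th drawing has boundary $N_j(\delta_{q_j}-\delta_{p_j})$, and all required customers lie in the component of $p_j$.

Subdivide the segments at intersections, endpoints and customers, and keep only this component. Its imbalances sum to zero, so it contains $q_j$. Adding $N_j$ artificial edges from $q_j$ to $p_j$ makes it Eulerian. Deleting these edges from an Euler tour leaves $N_j$ walks from $p_j$ to $q_j$.

After we move the input points back, the total length is at most $(1+\gamma)L_j+8\nu\le L_j+\gamma(L_j+\Delta)$. ∎

## 3. From bundles to routes

From now on, we scale so that $D=1$ and assume that $1/\varepsilon\ge10$ is an integer. We prove our guarantees with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. Put
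$$\theta:=\varepsilon^2/16,\qquad m:=24/\theta^2,\qquad K:=1/(\varepsilon\theta),\qquad\Delta:=6/\varepsilon+4 .$$
An instance is *local* if all customers and start points lie in an axis-parallel square of side $6/\varepsilon$.

**Lemma 4.** *At the loss of a factor $1-\varepsilon$ in profit, CTOP and SDCTOP reduce to polynomially many local instances.*

**Proof.** For $a\in\{0,\dots,6/\varepsilon-1\}$, draw the lines $x\equiv a$ and $y\equiv a$ modulo $6/\varepsilon$. Delete the customers within distance 1 of these lines. A customer is deleted for at most six values of $a$, so some $a$ removes profit at most $\varepsilon\,\mathrm{OPT}$ from an optimal solution.

A remaining customer is within distance 1 only of start points in its own square. We can therefore solve the squares independently and keep the best $a$. ∎

Consider a local instance. Let $z(x)$ be a point of the lattice $m^{-2}\mathbb Z^2$ nearest to $x$. An *itinerary* is a sequence $z_0,\dots,z_m$ of lattice points in the concentric square of side $\Delta$ with $d(z_{j-1},z_j)\le2/m$. The number of itineraries depends only on $\varepsilon$. A customer is *near leg $j$* if it is within distance $2/m$ of both $z_{j-1}$ and $z_j$.

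Cut a route of length at most 1 into $m$ parts of equal length, and join each cut point and endpoint $x$ to $z(x)$. This gives an itinerary and $m$ walks, the *legs* of the route. Leg $j$ runs from $z_{j-1}$ to $z_j$ and has length at most $\lambda:=1/m+2/m^2\le2/m$. Hence every customer on it is near leg $j$.

We represent $N$ routes with the same itinerary by the $m$ bundles $(z_{j-1},z_j,N,N\lambda)$. We always apply Theorem 1 with $\gamma:=1/(m^2(1+\Delta))$, and we let a customer choose a bundle only if it is near that leg. For these $m$ bundles, the output is then a *convoy of size $N$*, which consists of:

- $N$ walks from $z_{j-1}$ to $z_j$ for each $j$, of overall length at most $N(1+3/m)$;
- a set $U$ of customers, each assigned to one walk that visits it, and each near the leg of its walk.

The individual walks of a convoy may be very long or very heavily loaded. The next lemma repairs both defects.

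**Lemma 5.** *Let a convoy of size $N$ and weights $\omega:U\to\mathbb Q_{\ge0}$ be given. In polynomial time, we can construct $N$ walks from $z_0$ to $z_m$, each passing through all $z_j$, with either of the following guarantees.*

*(a) Suppose that all weights are at most $\theta$ and $\omega(U)\le N$. Then each walk has length at most $1+2\varepsilon$, every customer is given to one walk that visits it, and each walk receives weight within $\varepsilon$ of $\omega(U)/N$.*

*(b) For arbitrary weights, each walk has length at most $1+8\varepsilon$ and every customer is visited. The weight of each customer is shared among walks that visit it, so that each walk receives exactly $\omega(U)/N$.*

**Proof.** (a) We first cut the convoy into small *pieces*. Let $W$ be a walk of leg $j$. For a customer $v$ assigned to $W$, let $f(v)$ be the length of $W$ up to $v$ plus the weight of the earlier customers assigned to $W$. Group these customers by $\lfloor f(v)/\theta\rfloor$. Each group has weight at most $2\theta$ and spans a stretch of $W$ of length at most $\theta$.

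The *main piece* of $W$ follows $W$ up to the last customer of group 0, if there is one, and then goes straight to $z_j$. Every other nonempty group becomes a *loop*, obtained by joining both ends of its stretch to $z_{j-1}$. Each piece has length at most $\theta+4/m\le2\theta$.

If $W$ produces no loop, its length does not increase. Otherwise, the length increases by at most $6/m$ per loop. The walk produces at most $(d(W)+\omega(W))/\theta$ loops, where $\omega(W)$ is the weight assigned to it. So there are at most $3N/\theta$ loops in all, and the pieces have total length at most
$$N\Bigl(1+\frac3m+\frac{18}{m\theta}\Bigr)\le N(1+\theta).$$

Arrange the pieces in a table with $N$ columns. Use one row for the main pieces of each leg. Put the loops in further rows, padded with empty pieces, and let $\rho$ be the number of rows. However the rows are permuted internally, each column forms a walk through $z_0,\dots,z_m$.

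Give each piece the vector (length, weight) in $[0,2\theta]^2$. Let $Y_i$ be the sum of column $i$ and let $\bar Y$ be the average of the $Y_i$. Then $\|\bar Y\|_1\le3$. Swap two pieces within a row as long as some such swap decreases $\sum_i\|Y_i\|_2^2$ by at least $\theta/\rho$. This potential is at most $9N^2$, so the process stops after polynomially many swaps.

Now fix columns $i,i'$, and let $e_t$ be the difference of their vectors in row $t$. A swap in that row would decrease the potential by $2\langle Y_i-Y_{i'},e_t\rangle-2\|e_t\|_2^2$, so this quantity is less than $\theta/\rho$. Summing over the rows gives
$$\|Y_i-Y_{i'}\|_2^2\le\sum_t\|e_t\|_2^2+\frac\theta2\le2\theta\bigl(\|Y_i\|_1+\|Y_{i'}\|_1\bigr)+\frac\theta2 .$$

Put $x:=\|Y_i-\bar Y\|_2$, so that $\|Y_i\|_1\le3+\sqrt2x$. Averaging over $i'$ and using convexity, we get $x^2\le13\theta+3\theta x$. If $x>\varepsilon$, then the right side is less than $\varepsilon x$, a contradiction. Hence $x\le\varepsilon$, which proves (a).

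(b) If $\omega(U)=0$, use (a). Otherwise, scale so that $\omega(U)=N$. Split the customers into at most $|U|+N/\theta$ coincident copies of weight at most $\theta$, and apply (a). The column weights deviate from 1 by at most $\varepsilon$, and the deviations sum to zero.

Order the columns so that every prefix sum $\sigma_i$ of the deviations lies in $[0,2\varepsilon]$. To do so, take a negative deviation whenever the current sum is at least $\varepsilon$, and the largest remaining deviation otherwise.

For each $i<N$, column $i$ passes weight $\sigma_i$ of its own customers to column $i+1$. Every column then has weight exactly 1. To choose what is passed, take the pieces of column $i$ in order of non-increasing weight per length, stopping once their weight reaches $\sigma_i$. These pieces have length at most
$$\frac{2\varepsilon}{1-\varepsilon}(1+2\varepsilon)+2\theta\le3\varepsilon .$$
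Each of them starts at a point of the itinerary. So walk $i+1$ can traverse them forth and back at an extra length of at most $6\varepsilon$. ∎

Below, we guess how many routes follow each itinerary. We consider only *consistent* guesses: for each pair $(z,z')$, the number of routes from $z$ to $z'$ must equal the number of vehicles with $z(s_i)=z$ and $z(t_i)=z'$. The walks of Lemma 5 can then be handed to the vehicles at an extra length of $2/m^2$ each.

To *guess* means to try all possibilities and keep the best valid output.

## 4. Approximation scheme for CTOP

**Theorem 6.** *For every fixed $\varepsilon>0$, there is a polynomial time algorithm for CTOP in the plane that collects profit at least $(1-\varepsilon)\mathrm{OPT}$, with routes of length at most $(1+\varepsilon)D$ and load at most $C$.*

Lemma 5(a) balances loads only approximately. Moreover, a few large customers may leave very little room for the rest. We therefore measure smallness relative to the room that is left.

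A *type* $\tau$ consists of an itinerary and $K$ *slots* $(j_l,a_l)$. Here $j_l$ is a leg, $a_l\in\{0\}\cup\{r(v):v\in V\}$, and $\sum_la_l\le C$. Put $c_\tau:=C-\sum_la_l$. A *plan* of type $\tau$ consists of:

- $m$ legs that follow the itinerary, each of length at most $\lambda$;
- *ordinary* customers on these legs, each of demand at most $\theta c_\tau$, with total demand at most $(1-2\varepsilon)c_\tau$;
- for each slot $l$, at most one *special* customer, which is near leg $j_l$ and has demand at most $a_l$.

**Lemma 7.** *There is a constant $T=T(\varepsilon)$ such that every local instance has a consistent family of $M$ plans with at most $T$ types, disjoint customer sets, and profit at least $(1-3\varepsilon)\mathrm{OPT}$.*

**Proof.** We first trim each route of an optimal solution. If it has at most $K$ customers, declare them all special.

Otherwise, declare the $K$ customers of largest demand special and the others ordinary. Let $B$ be the total and $b$ the maximum ordinary demand. Delete the $\varepsilon K=1/\theta$ least profitable special customers. The room $c$ left by the remaining special customers satisfies $c\ge B+b/\theta$. In particular, $b\le\theta c$.

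Next, sort the ordinary customers of positive demand by increasing $\pi(v)/r(v)$. Delete the longest prefix of demand at most $2\varepsilon B$. The remaining ordinary demand is at most $(1-2\varepsilon)B+b\le(1-2\varepsilon)c$.

The first deletion loses at most an $\varepsilon$ fraction of the special profit, and the second at most a $2\varepsilon$ fraction of the ordinary profit. Pad each route to exactly $K$ special customers, using dummies of zero demand and profit. Every route is now a plan whose slot sizes are the demands of its special customers.

To reduce the number of types, classify the plans by itinerary and by $(j_1,\dots,j_K)$. The number of classes is constant. Consider a class with $N$ plans, and put $y:=\lfloor\varepsilon N/K\rfloor$. If $y=0$, the class has fewer than $K/\varepsilon$ plans, and we leave it unchanged.

Otherwise, treat each slot $l$ as follows. Let $v_1,\dots,v_N$ be its occupants, by non-increasing demand.

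- For $i>y$, move $v_i$ to the plan that held $v_{i-y}$. Give that slot the size $r(v_{i'})$, where $i':=y\lfloor(i-1)/y\rfloor$. Since $i-y\le i'<i$, the new size is at least $r(v_i)$ and at most the old size.
- Give size 0 to the slots that are left empty.
- For $i\le y$, put $v_i$ alone in a new plan of the class. Its slot $l$ has size $r(v_1)$, and its other slots have size 0.

No slot of an old plan grows, so the conditions on ordinary customers still hold. Each slot takes at most $N/y+2\le2K/\varepsilon+2$ sizes, so the class has a constant number of types.

We have added $Ky\le\varepsilon N$ plans to the class, and we keep its $N$ most profitable ones. They all have the same itinerary, so the family stays consistent. Its profit is at least $\frac{1-2\varepsilon}{1+\varepsilon}\mathrm{OPT}\ge(1-3\varepsilon)\mathrm{OPT}$. ∎

**Proof of Theorem 6.** By Lemma 4, we may assume that the instance is local. We also assume $\mathrm{OPT}>0$. Guess the largest profit $\pi^*$ of a customer served by an optimal solution, and delete the customers of larger profit. Put $\hat\pi(v):=\lfloor n\pi(v)/(\varepsilon\pi^*)\rfloor$.

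Guess the types $\tau$ of Lemma 7 and their multiplicities $N_\tau\ge1$. There are polynomially many guesses. Create $m$ bundles for each type. Use a profit counter, a load counter for each type, and a counter for each slot of each type. Customer $v$ has the following options.

- It stays unserved. This requires no bundle and adds nothing to the counters.
- It is ordinary on leg $j$ of type $\tau$, provided that it is near that leg and $r(v)\le\theta c_\tau$. This requires bundle $(\tau,j)$ and adds $\lceil nr(v)/(\varepsilon c_\tau)\rceil$ to the load counter of $\tau$. We read $0/0$ as 0.
- It is special in slot $l$ of type $\tau$, provided that it is near leg $j_l$ and $r(v)\le a_l$. This requires no bundle and adds 1 to the counter of that slot.

The last two kinds of option also add $\hat\pi(v)$ to the profit counter.

Apply Theorem 1 to every target whose slot counters are at most $N_\tau$, whose load counters are at most $(1-\varepsilon)N_\tau n/\varepsilon$, and whose profit counter is at most $n^2/\varepsilon$. The plans of Lemma 7 are feasible for one such target, because their load counters are at most $(1-2\varepsilon)N_\tau n/\varepsilon+n$.

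For this target, the output has the same rounded profit as the plans. Its true profit is thus at least $(1-3\varepsilon)\mathrm{OPT}-\varepsilon\pi^*\ge(1-4\varepsilon)\mathrm{OPT}$.

For each type, apply Lemma 5(a) to its ordinary customers with $\omega(v):=r(v)/c_\tau$. The average weight per walk is at most $1-\varepsilon$, so every walk receives demand at most $c_\tau$.

Give each walk at most one special customer from each slot, reached by a detour of length at most $4/m$. The load is at most $c_\tau+\sum_la_l=C$. The length is at most $1+2\varepsilon+4K/m+2/m^2\le1+3\varepsilon$. ∎

## 5. Applications

### 5.1. Split deliveries

Here the demand of a customer may exceed $C$.

**Theorem 8.** *For every fixed $\varepsilon>0$, there is a polynomial time algorithm for SDCTOP in the plane that collects profit at least $(1-\varepsilon)\mathrm{OPT}$, with routes of length at most $(1+\varepsilon)D$ and load at most $C$.*

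**Proof.** Assume that the instance is local, and round profits as above. Let $T$ now be the number of itineraries. Let $N_\tau$ be the number of routes with itinerary $\tau$ in an optimal solution, and ignore itineraries with $N_\tau=0$. Let $x_{\tau v}$ be the amount that these routes deliver to a served customer $v$.

By shifting amounts around cycles, we can make the support of $x$ a forest without changing any row or column sum. Then fewer than $T$ customers are shared between itineraries. Let $H$ consist of these customers and the $T/\varepsilon$ most profitable served customers, or all served customers if there are fewer. Every other served customer can be attributed to a single itinerary and has profit at most $\varepsilon\,\mathrm{OPT}/T$.

Let $B_\tau$ be the demand outside $H$ attributed to $\tau$. Let $B'_\tau$ be zero or a power of $1/(1-\varepsilon)$, chosen so that $(1-\varepsilon)B_\tau\le B'_\tau\le B_\tau$.

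For each $\tau$, delete attributed customers of positive demand in order of increasing $\pi(v)/r(v)$, until demand at least $2\varepsilon B_\tau$ is gone. This loses at most a $2\varepsilon$ fraction of their profit plus one customer, so at most $3\varepsilon\,\mathrm{OPT}$ in total. The remaining demand outside $H$ is at most $(1-2\varepsilon)B_\tau\le(1-\varepsilon)B_\tau'$.

The algorithm guesses the numbers $N_\tau$ and $B'_\tau$ and the set $H$. For each $v\in H$, it also guesses a set $S_v$ of bundles: for every itinerary whose routes visit $v$, this set contains one leg on which they do so. It then solves a transportation problem that distributes the demand of each $v\in H$ over the itineraries in $S_v$, giving at most $N_\tau C-B'_\tau$ to $\tau$. For the correct guess, this problem is feasible.

In the Bundle Problem, a customer $v\in H$ has a single option, with set $S_v$. Any other customer may stay unserved, or choose a leg of some $\tau$ that it is near. This choice adds $\lceil nr(v)/(\varepsilon B'_\tau)\rceil$ to the load counter of $\tau$. If $B'_\tau=0$, it is open only to customers of zero demand and adds 0. Served customers add $\hat\pi(v)$ to the profit counter.

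We try all targets with load counters at most $n/\varepsilon$. The trimmed optimal solution meets this bound, so Theorem 1 yields profit at least $(1-4\varepsilon)\mathrm{OPT}$.

The convoy of $\tau$ carries demand at most $B'_\tau$ outside $H$, and hence at most $N_\tau C$ in all. Lemma 5(b) turns it into routes of load at most $C$ and length at most $1+9\varepsilon$. By flow integrality, the delivered amounts can be made integral. ∎

### 5.2. Distance-constrained and min-max routing

**Theorem 9.** *Fix $\varepsilon>0$. Suppose that all vehicles travel from $s$ to $t$ in the plane, and that $M$ routes of length at most $D$ and load at most $C$ can serve all customers. Then we can find in polynomial time $M$ routes that serve all customers, with length at most $(1+\varepsilon)D$ and load at most $(1+\varepsilon)C$. For unit demands, the load is at most $C$.*

**Proof.** All customers are within distance 1 of $s$, so the instance is local. We give no customer the option of staying unserved.

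For unit demands, guess the number $N_\tau$ of routes with each itinerary $\tau$. Each customer chooses a leg that it is near. A counter for $\tau$ records how many customers choose one of its legs, and we allow targets up to $N_\tau C$. Theorem 1 and Lemma 5(b) give routes of length at most $1+9\varepsilon$, with a fractional assignment of load at most $C$. Flow integrality gives an integral assignment to the same routes.

For general demands, call a customer special if $r(v)>\theta C$ and ordinary otherwise. A route has fewer than $1/\theta\le K$ special customers. Use as slot sizes their demands, rounded up to multiples of $\varepsilon\theta C$, now allowing a total of $(1+\varepsilon)C$. There are then constantly many types, and we guess their multiplicities. A route of type $\tau$ has ordinary demand at most $c_\tau:=(1+\varepsilon)C-\sum_la_l$.

Special customers choose slots as in Section 4. An ordinary customer chooses a leg that it is near and adds $\lceil nr(v)/(\varepsilon C)\rceil$ to the load counter of that type. We allow this counter to reach $nN_\tau c_\tau/(\varepsilon C)+n$, so the assumed solution is feasible for one of the targets.

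The convoy returned for $\tau$ has demand at most $N_\tau(c_\tau+\varepsilon C)\le2N_\tau C$. Lemma 5(a), with $\omega(v):=r(v)/(2C)$, gives each walk ordinary demand at most $c_\tau+3\varepsilon C$. After we add the special customers, the load is at most $(1+4\varepsilon)C$ and the length is at most $1+3\varepsilon$. ∎

Trying $M=1,\dots,n$ gives the result for DVRP stated in the introduction. Searching over $D$ instead removes every violation.

**Corollary 10.** *There is a PTAS for serving unit-demand customers in the plane by $M$ routes from $s$ to $t$, each of load at most $C$, so as to minimize the longest route. Both $M$ and $C$ are part of the input.*

**Proof.** We may assume $M\le n\le MC$. Put $D_0:=\max_v\,(d(s,v)+d(v,t))$, and assume $D_0>0$. Any two input points are within distance $D_0$, so the optimum lies between $D_0$ and $(n+1)D_0$.

Run Theorem 9 for $D=(1+\varepsilon)^iD_0$, $i=0,1,\dots$, until it returns routes that meet its guarantee. This happens at the latest for the first $D$ that is at least the optimum. The longest route is then within a factor $(1+\varepsilon)^2$ of optimal. ∎

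## 6. Hardness for exact length bounds

We use the following result of Petrank [14]. There is a constant $\gamma_0>0$ such that, for 3-dimensional matching on three sets of size $q$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma_0)q$ triples. Our numerical encoding follows the one that Woeginger [16] used for vector packing.

**Theorem 11.** *Unless P = NP, CTOP in the plane has no PTAS that respects both $D$ and $C$, even if all vehicles travel from $s$ to $t$.*

**Proof.** Index each of the three sets by $0,\dots,q-1$. For element $i$ of the $k$th set, create a customer $v$ of class $k$ with $e(v):=iq^{k-1}$. For each triple $(i_1,i_2,i_3)$, create a customer of class 4 with $e(v):=-(i_1+i_2q+i_3q^2)$. Four customers, one from each class, have $\sum e(v)=0$ exactly when they are a triple and its three elements.

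Put $E:=q^3$ and $\eta:=1/(100E^2)$. Let $s:=(0,0)$ and $t:=(20,3)$, and let $o_1,\dots,o_4$ be $(4,3),(8,0),(12,3),(16,0)$. Place a customer $v$ of class $k$ at $o_k+(0,(-1)^k\eta\,e(v))$, and set
$$\pi(v)=r(v):=10E\,(1000+5^{k-1})+e(v).$$
Let $M:=q$, $C:=41560E$ and $D:=25+\eta$.

A route serves at most four customers. By uniqueness of base-5 expansions, a feasible load greater than $C-6E$ requires exactly one customer from each class. For such a route, the capacity constraint says $\sum e(v)\le0$.

This route must visit the classes in the order $1,2,3,4$, since any other order has length greater than 27. For every real $y$,
$$0\le\sqrt{16+(3-y)^2}-(5-3y/5)\le y^2/8 .$$
So the length of the route exceeds $25-\frac65\eta\sum e(v)$ by an amount between 0 and $\eta/40$. The length constraint therefore says $\sum e(v)\ge0$.

Thus a route earns $C$ if it serves a triple with its three elements, and at most $C-6E$ otherwise. The optimum is $qC$ if a perfect matching exists, and at most $qC-6\gamma_0qE$ in the other case. This is a constant gap. ∎
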